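# Encoding a Gaussian source for the Gaussian wiretap channel from a finite window of samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless Gaussian source is sent over a degraded Gaussian wiretap channel of the same bandwidth, with information leakage rate at most $I_\epsilon$. The hybrid scheme of Wilson and Narayanan reaches the minimum distortion at the design signal to noise ratio (SNR) by quantizing arbitrarily long source blocks. We determine how few source samples are needed when the encoder has unlimited private randomness and the decoder has unlimited delay. For encoders that treat blocks of $\ell$ samples separately, we give an exact condition for optimality, which can hold even for $\ell=1$. For encoders that see only the last $\ell$ samples, the smallest optimal $\ell$ is asymptotic to $\arcsin^2(\rho_0)/(2I_\epsilon)$ as $I_\epsilon\to0$, where $\rho_0$ is an explicit function of the SNRs. Our optimal encoders use no quantizer and improve gracefully above the design SNR. At zero leakage rate no finite window is optimal, and the least excess distortion is $e^{-\Theta(\ell)}$.

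## I. Introduction, System Model and Problem Statement

A Gaussian source needs no coding on a Gaussian channel of matched bandwidth, since scaled samples already give the least distortion [2]. Wilson and Narayanan [1] observed that an eavesdropper changes this. Scaling must then give up power to limit the leakage. They recovered optimality with a hybrid of scaling, secrecy coding and vector quantization, whose dimension grows without bound. Here we find how far the number of source samples seen by the encoder can be reduced.

The source $\mathbf V$ has $n$ independent $\mathcal N(0,1)$ samples. The channel input $\mathbf X\in\mathbb R^m$ satisfies $E|\mathbf X|^2\le m$. A receiver with SNR $s$ observes $\mathbf X+\mathbf Z/\sqrt s$, where $\mathbf Z$ is standard Gaussian. The eavesdropper's SNR, the design SNR and the actual SNR satisfy $0<s_e<s_d\le s_a$. We write $\mathbf Y_e$ and $\mathbf Y$ for the outputs at $s_e$ and $s_d$. Only their marginal channels matter, so we take $\mathbf Y_e$ to be $\mathbf Y$ plus independent noise.

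The leakage rate is $\frac1nI(\mathbf V;\mathbf Y_e)$, and $D(s)$ is the minimum mean square error (mmse) per sample at SNR $s$. Logarithms are natural, $C(x)=\frac12\log(1+x)$ and $C_s=C(s_d)-C(s_e)$. For a leakage rate $0\le I_\epsilon\le C(s_e)$, the least distortion at $s_d$ over all encoders is [1], [3]
$$D^*=e^{-2(C_s+I_\epsilon)}.$$
We define
$$a=\frac{1/D^*-1}{s_d}\in(0,1],\qquad \rho=\frac{as_e}{1+s_e},\qquad \rho_0=\frac{s_e(s_d-s_e)}{s_d(1+s_e)^2}<\frac14 ,$$
so that $\rho_0$ is the value of $\rho$ at $I_\epsilon=0$.

The encoder has unlimited private randomness $K$, independent of the source. There is no shared key. We consider two kinds of encoder, both of which may be nonlinear and time varying.

- An *$\ell$-block encoder* has $m=n$, a multiple of $\ell$. Its $j$th block of $\ell$ inputs is a function of $K$ and the $j$th block of $\ell$ samples.
- An *$\ell$-window encoder* has $m=n+\ell-1$ and $X_i=f_i(V_{i-\ell+1},\dots,V_i,K)$, with indices outside $1,\dots,n$ omitted. It keeps no record of older samples.

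The receiver may use its whole observation. Let $D^{\rm b}_\ell$ and $D^{\rm w}_\ell$ be the infima of $\limsup D(s_d)$ over sequences of block and window encoders, respectively. In these sequences $\ell$ is fixed, $n\to\infty$, and the leakage rate is asymptotically at most $I_\epsilon$. Clearly $D^{\rm w}_\ell$ is nonincreasing in $\ell$.

For independent standard Gaussian vectors $\mathbf V,\mathbf Z$ in $\mathbb R^\ell$, put
$$J_\ell(\rho)=I\big(|\mathbf V|^2;\ |\sqrt\rho\,\mathbf V+\sqrt{1-\rho}\,\mathbf Z|^2\big).$$

**Theorem 1.** *For every $\ell\ge1$ and $0\le I_\epsilon\le C(s_e)$, we have $D^{\rm b}_\ell=D^*$ if and only if $J_\ell(\rho)\le\ell I_\epsilon$.*

**Theorem 2.** *Fix $s_e,s_d$ and let $\tau^*=\frac12\arcsin^2\rho_0$. Consider a sequence of pairs $(\ell,I_\epsilon)$ with $\ell\to\infty$ and $\ell I_\epsilon\to\tau\in[0,\infty)$.*

1. *If $\tau>\tau^*$, then eventually $D^{\rm w}_\ell=D^*$.*
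2. *If $\tau<\tau^*$, there are $c_1,c_2>0$ such that eventually $e^{-c_2\ell}\le D^{\rm w}_\ell-D^*\le e^{-c_1\ell}$.*

Hence the smallest optimal window is $(1+o(1))\tau^*/I_\epsilon$ as $I_\epsilon\to0$, and no finite window is optimal at $I_\epsilon=0$. The optimal encoders constructed for both theorems also achieve, as $n\to\infty$,
$$D(s_a)\le\frac1{1+as_a}\qquad\text{for every }s_a\ge s_d. \tag{1}$$

We now describe the earlier work that is closest to ours. The wiretap channel and its Gaussian version are due to [4] and [5]. Bagherikaram and Plataniotis [6] and Villard, Piantanida and Shamai [7] gave hybrid schemes that reach $D^*$ by choosing a codeword jointly typical with a long source block. The distortion formula in [6] has exponent $-1$ even at $I_\epsilon=0$. Optimality of symbol by symbol codes without secrecy was studied in [8], and delay constraints with a shared key in [9]. To our knowledge, the source window needed for optimality has not been determined before.

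Several of our tools are borrowed. Random codewords that the receiver decodes and removes appear in [7] and [10], and Lemma 1 is a variant of [7, Theorem 3]. Scrambling by keyed rotations goes back to [11], [12], and the leakage of energy through random linear maps was studied in [13]. The converse uses a quantitative form of the classical argument on densities with Gaussian conditionals [14]. Lemma 2 rests on the lattice factorization of lossless filters [15], also known as the $SU(2)$ nonlinear Fourier series [16, Section 3].

## II. A Scaling Scheme with Decodable Dither

In this section the power that simple scaling leaves unused is spent on a dither. The dither is a codeword of a long code, but it does not depend on the source.

### A. Decodable dither

**Lemma 1.** *Let $\mathbf V$ be standard Gaussian in $\mathbb R^L$ and let $T$ be independent of it. Let $\mathbf X$ be generated from $(\mathbf V,T)$, possibly at random, and be standard Gaussian in $\mathbb R^L$. There are encoders that apply this rule to each source segment of length $L$, with values of $T$ determined by $K$, with the following asymptotic performance. The distortion at $s_d$ is at most $\frac1L{\rm mmse}(\mathbf V|T,\mathbf Y)$, and the leakage rate is at most*
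$$\frac1L\max\{I(\mathbf V;\mathbf Y_e),\ I(\mathbf V,T;\mathbf Y_e)-I(T;\mathbf Y)\}. \tag{2}$$

*Proof.* Fix $\gamma>0$ and let $r=(I(T;\mathbf Y)-\gamma)^+$. For $k$ segments, draw $e^{kr}$ independent sequences of $k$ independent copies of $T$. The encoder uses the sequence with a uniformly random index $K_0$.

The receiver decodes $K_0$ with vanishing error probability and applies the estimator for known $T$. It then projects the estimate onto the ball of radius $2\sqrt{kL}$. By the Cauchy–Schwarz inequality, decoding errors and the projection add only $o(1)$ to the distortion. On average over the codebook,
$$\begin{aligned}
I(\mathbf V^k;\mathbf Y_e^k)&=I(\mathbf V^k,K_0;\mathbf Y_e^k)-I(K_0;\mathbf Y_e^k|\mathbf V^k)\\
&\overset{(a)}\le kI(\mathbf V,T;\mathbf Y_e)-I(K_0;\mathbf Y_e^k|\mathbf V^k)\\
&\overset{(b)}\le kI(\mathbf V,T;\mathbf Y_e)-k\min\{r,\ I(T;\mathbf Y_e|\mathbf V)-\gamma\}+o(k).
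\end{aligned}$$
Step $(a)$ holds because the channel from $(\mathbf V,T)$ is memoryless across segments. For $(b)$, split the codebook into subcodes whose rate is the displayed minimum, if it is positive. Given the subcode, $K_0$ can be decoded from $(\mathbf V^k,\mathbf Y_e^k)$, and Fano's inequality applies.

To fix the codebook, concatenate many transmissions with independently drawn codebooks. By the law of large numbers, some realization has the average power, leakage, error probability and distortion above, up to $o(1)$. Silencing a vanishing fraction of the transmissions meets the power constraint exactly. Finally let $\gamma\to0$ slowly. ∎

Now let $R$ be any random orthogonal matrix and $\mathbf U$ an independent standard Gaussian vector. We take $T=(\mathbf U,R)$ and
$$\mathbf X=\sqrt{1-a}\,\mathbf U+\sqrt a\,R\mathbf V. \tag{3}$$
Given $T$, the receiver sees the source at SNR $as_a$. A receiver with $s_a>s_d$ can also decode $K_0$, by first adding noise. This gives (1), whose right side equals $D^*$ at $s_d$.

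The second term of (2) is $C(s_e)-C(s_d)+C(as_d)=I_\epsilon$. After normalization the eavesdropper's observation is
$$\mathbf G=\sqrt\rho\,R\mathbf V+\sqrt{1-\rho}\,\mathbf Z,$$
with $\mathbf Z$ standard Gaussian and independent of $(R,\mathbf V)$. Hence (3) is optimal whenever
$$I(\mathbf V;\mathbf G)\le LI_\epsilon. \tag{4}$$

### B. Block encoders

Take $L=\ell$ and let $R$ be uniform on the orthogonal group. The direction of $\mathbf G$ is then independent of $(\mathbf V,|\mathbf G|)$, and the law of $|\mathbf G|$ given $\mathbf V$ depends only on $|\mathbf V|$. Thus $I(\mathbf V;\mathbf G)=J_\ell(\rho)$, which proves the direct part of Theorem 1.

The joint density of the two energies, relative to the product of their marginals, is $\sum_{k\ge0}\rho^kL_k(x)L_k(y)$, where the $L_k$ are orthonormal Laguerre polynomials [17]. Jensen's inequality therefore gives $J_\ell(\rho)\le-\log(1-\rho^2)$.

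In the example of [1], $s_e=1$, $s_d=100$ and $I_\epsilon$ is $0.01$ bit. Then $\rho\approx0.251$, and blocks of ten samples are exactly optimal. If $s_e=10$ instead, then $\rho\approx0.0755$ and $\ell=1$ is optimal. That encoder only scales each sample, multiplies it by a sign and adds a dither symbol.

Under SNR mismatch, the hybrid scheme of [1] has distortion $D^*(1+a's_d)/(1+a's_a)$ with $a'=(e^{2I_\epsilon}-1)/s_e$. The bound (1) has the same form with $a$ in place of $a'$, and $a>a'$ when $I_\epsilon<C(s_e)$. It is then smaller at every $s_a>s_d$. It is also smaller than [6, eq. (52)] without side information, which replaces $as_a$ in (1) by $as_d(1+s_a)/(1+s_d)$.

## III. Sliding Window Scheme Using Rotations and Staggered Delays

A block rotation leaks the energy of its block. A window encoder can blur this energy by spreading each group of samples over several delays. The best spread solves the following problem. For a real polynomial $\beta$ with $|\beta|<1$ on the unit circle, let
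$$F(\beta)=-\frac1{4\pi}\int_0^{2\pi}\log\big(1-|\beta(e^{i\omega})|^2\big)\,d\omega .$$

**Lemma 2.** *Let $0<\phi\le\pi/4$. If $\deg\beta<q$ and $\beta(1)=\sin\phi$, then*
$$F(\beta)\ge-q\log\cos(\phi/q)\ge\frac{\phi^2}{2q}.$$
*The first bound is attained by a polynomial with $q$ positive coefficients.*

The proof is in Appendix A.

Suppose $\tau>\tau^*$. Choose $\rho'=\sin\phi\in(\rho_0,\frac12)$ and $q$ so that the extremal polynomial $\beta$ satisfies $(q+1)F(\beta)<\tau$. Let $b=\lfloor\ell/(q+1)\rfloor$. Choose integers $b_0,\dots,b_{q-1}$ with sum $b$ such that
$$\beta^{(b)}(z):=\rho'\sum_k\frac{b_k}{b}z^k\longrightarrow\beta(z)\qquad(\ell\to\infty).$$

A segment consists of $N>q$ groups of $b$ samples, so $L=Nb$. In (3) we use $R=R_2\Pi R_1$. The matrices $R_1$ and $R_2$ apply independent uniform orthogonal matrices to the groups. The permutation $\Pi$ cuts group $j$ into pieces of sizes $b_0,\dots,b_{q-1}$ and moves piece $k$ into group $j+k+1$ modulo $N$.

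We check (4). Eventually $\rho\le\rho'$, and by data processing it suffices to bound $I(\mathbf V;\mathbf G)$ with $\rho'$ in place of $\rho$. Let $\boldsymbol\Phi$ and $\boldsymbol\Psi$ list the group energies of $\mathbf V$ and $\mathbf G$, normalized to mean zero and variance one.

Let $(V,G)$ be standard Gaussian scalars with correlation $\sqrt{\rho'}$. Let $d(t)$ be the divergence of a sum of $t$ independent copies of $(V^2,G^2)$ from the Gaussian law with the same mean and covariance. The summands have finite differential entropy, nonsingular covariance and all moments. The entropic central limit theorem [18], [19] therefore gives $d(t)\to0$. Now
$$\begin{aligned}
I(\mathbf V;\mathbf G)&\overset{(a)}=h(\boldsymbol\Phi)+h(\boldsymbol\Psi)-h(\boldsymbol\Phi,\boldsymbol\Psi)\\
&\overset{(b)}\le I(\boldsymbol\Phi^g;\boldsymbol\Psi^g)+N\sum_kd(b_k)\\
&\overset{(c)}=-\frac12\sum_{z^N=1}\log\big(1-|\beta^{(b)}(z)|^2\big)+N\sum_kd(b_k),
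\end{aligned}$$
where $(\boldsymbol\Phi^g,\boldsymbol\Psi^g)$ is Gaussian with the covariance of $(\boldsymbol\Phi,\boldsymbol\Psi)$.

Step $(a)$ holds because $R_1$ and $R_2$ make the group energies sufficient statistics. In $(b)$, the two marginal entropies are at most their Gaussian values, and the joint entropy falls short of its Gaussian value by the divergence from the Gaussian law. The vector $(\boldsymbol\Phi,\boldsymbol\Psi)$ is an affine image of the $Nq$ independent energy pairs of the pieces, so data processing bounds this divergence by $N\sum_kd(b_k)$. In $(c)$, each of the two vectors has identity covariance, and their cross covariance is circulant with symbol $z\beta^{(b)}(z)$.

Letting $N\to\infty$, we obtain
$$\limsup_N\frac1LI(\mathbf V;\mathbf G)\le\frac{F(\beta)+o(1)}b=\frac{(q+1)F(\beta)+o(1)}\ell .$$
For large $\ell$ this is less than $I_\epsilon$, so (4) holds for all large $N$.

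It remains to remove the wraparound. We replace the last $q$ source groups of each segment by Gaussian samples generated from $K$. This does not increase the leakage, and it adds at most $q/N$ to the distortion. Each true sample now affects only inputs that come between $1$ and $(q+1)b-1<\ell$ steps after it. Letting $N\to\infty$ proves part 1 of Theorem 2, together with (1).

## IV. A Scheme Using a Short Random Quantizer

Below the threshold, a quantizer of finite dimension comes exponentially close to $D^*$. We use a likelihood encoder [20] whose rate is well above the rate distortion function. The excess rate is not wasted, because it serves as randomness against the eavesdropper.

Let $b=\lceil\ell/2\rceil$. A $b$-block encoder delayed by $b-1$ steps is an $\ell$-window encoder. For a small $\eta>0$, put
$$D=D^*e^{2\eta},\qquad r_v=\tfrac12\log(1/D)=C_s+I_\epsilon-\eta,\qquad r_0=C_s+\tfrac12C(s_e).$$
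Since $I_\epsilon\to0$, eventually $r_v<r_0<\min\{C(s_d),\,r_v+C(s_e)\}$, with margins of at least $C(s_e)/4$.

We apply Lemma 1 with $L=b$. Let $T$ be a list of $\nu=\lceil e^{br_0}\rceil$ pairs $(\mathbf u_w,\mathbf x_w)$. All entries are independent centered Gaussians, of variance $1-D$ in $\mathbf u_w$ and variance $1$ in $\mathbf x_w$. The encoder picks $W=w$ with probability proportional to $\exp(-|\mathbf V-\mathbf u_w|^2/(2D))$ and sends $\mathbf X=\mathbf x_W$. Then $\mathbf X$ is standard Gaussian and independent of $\mathbf V$, so the first term of (2) is zero.

For the second term we compare with a law $Q$. Under $Q$, the index $W$ is uniform and independent of $T$, and $\mathbf V$ is $\mathbf u_W$ plus Gaussian noise of variance $D$. The conditional law of $W$ given $(\mathbf V,T)$ is the same in both models. We use two standard bounds, in which $\imath$ is the relevant information density and $\gamma$ is any threshold.

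- Soft covering [21] bounds the total variation distance between the models by $\Pr[\imath>\gamma]+\frac12\sqrt{e^\gamma/\nu}$.
- Random coding bounds a decoding error under $Q$ by $\Pr[\imath\le\gamma]+\nu e^{-\gamma}$.

The rate margins and Chernoff's bound make the distance $O(e^{-cb})$, with $c>0$ independent of small $\eta$. They do the same for the errors in decoding $W$ from $(T,\mathbf Y)$ and from $(T,\mathbf V,\mathbf Y_e)$, under $Q$ and hence under the true law. Therefore
$$\begin{aligned}
I(\mathbf V,T;\mathbf Y_e)-I(T;\mathbf Y)&\overset{(a)}=-bC_s+I(W;\mathbf Y|T)-I(W;\mathbf Y_e|\mathbf V,T)\\
&\le-bC_s+\log\nu-H(W|\mathbf V,T)+H(W|\mathbf V,T,\mathbf Y_e)\\
&\overset{(b)}\le-bC_s+I_Q(W;\mathbf V|T)+O(be^{-cb})\\
&\overset{(c)}\le b(I_\epsilon-\eta)+O(be^{-cb}).
\end{aligned}$$
Step $(a)$ holds because $\mathbf X$ is a standard Gaussian function of $(T,W)$. Step $(b)$ uses Fano's inequality, and the fact that $H(W|\mathbf V,T)$ is the mean of the same function, bounded by $\log\nu$, under both laws. Step $(c)$ uses $I_Q(W;\mathbf V|T)\le I_Q(\mathbf u_W;\mathbf V)=br_v$. Thus $\eta=e^{-cb/2}$ meets the leakage constraint for large $b$.

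The receiver decodes $W$ and projects $\mathbf u_W$ onto the ball of radius $2\sqrt b$. Under $Q$ its distortion exceeds $D$ by an exponentially small amount at most. The squared error per sample has a bounded second moment under both laws, so the same holds under the true law. This proves the upper bound in part 2 of Theorem 2.

## V. Outer Bound

We show that an optimal encoder must act locally as a scaled isometry. It then conserves energy, and the eavesdropper learns something about the energy of the source.

To treat both theorems together, consider a sequence of problems, each with a dimension $M$. We call nonnegative numbers $x$ *negligible* if $x^{1/M}\to0$ along the sequence. For constant $M$ this just means $x\to0$. A random quantity $\xi$ is negligible if $\Pr[|\xi|>x]\le x$ for some negligible $x$. Negligibility survives sums, fixed positive powers, and multiplication by nonnegative factors whose mean is $e^{O(M)}$.

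**Lemma 3.** *Fix $s_e,s_d$ and take a sequence of triples $(\ell,I_\epsilon,L)$. For window encoders let $L\ge\ell$ and $M=L+\ell-1$. For block encoders let $M=L=\ell$. Suppose that $D^{\rm w}_\ell-D^*$, respectively $D^{\rm b}_\ell-D^*$, is negligible. Then there are standard Gaussian vectors $\mathbf V\in\mathbb R^L$ and $\mathbf G,\mathbf Z\in\mathbb R^M$, a random vector $\boldsymbol\mu$ and a random $M\times L$ matrix $A$, with $\mathbf V$, $\mathbf Z$ and $(\boldsymbol\mu,A)$ independent, such that:*

1. *$I(\mathbf V;\mathbf G)\le LI_\epsilon+o(1)$.*
2. *$\mathbf G-\boldsymbol\mu-A\mathbf V-\mathbf Z/\sqrt{1+s_e}$ is negligible.*
3. *The operator norm of $A^TA-\rho\,{\rm Id}$ is bounded by a negligible number. For window encoders, $A_{ij}=0$ unless $0\le i-j<\ell$.*
4. *${\rm Cov}(G_i^2,V_j^2)-2E[A_{ij}^2]$ is negligible, uniformly in $i,j$.*

The proof is in Appendix B.

### A. Block encoders

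Suppose $D^{\rm b}_\ell=D^*$, and apply Lemma 3 to the constant sequence. By item 3, $A=\sqrt\rho\,R+o(1)$ with $R$ orthogonal. The vector $\mathbf V'=R\mathbf V$ is standard Gaussian and has the same norm as $\mathbf V$. It is independent of $\mathbf Z'=\boldsymbol\mu+\mathbf Z/\sqrt{1+s_e}$.

By item 2, $\sqrt\rho\,\mathbf V'+\mathbf Z'$ tends in law to a standard Gaussian. Dividing characteristic functions shows that $\mathbf Z'$ tends to $\mathcal N(0,(1-\rho){\rm Id})$. Hence $(|\mathbf V|^2,|\mathbf G|^2)$ tends in law to the pair that defines $J_\ell(\rho)$. Mutual information is lower semicontinuous under weak convergence, so item 1 gives $J_\ell(\rho)\le\ell I_\epsilon$. This completes the proof of Theorem 1.

### B. Window encoders

Suppose the lower bound in Theorem 2 fails. Then $(D^{\rm w}_\ell-D^*)^{1/\ell}\to0$ along a subsequence. We show that this forces $\tau\ge\tau^*$.

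Fix integers $N>q\ge1$ and put $b=\lceil\ell/q\rceil$. Enlarge the window to $qb+1$, and apply Lemma 3 with $L=Nb$ and $M=(N+q)b$. Let $\boldsymbol\Phi\in\mathbb R^N$ and $\boldsymbol\Psi\in\mathbb R^{N+q}$ be the normalized energies of consecutive groups of $b$ coordinates of $\mathbf V$ and $\mathbf G$.

Pass to a weak limit of $(\boldsymbol\Phi,\boldsymbol\Psi)$. By the central limit theorem, each of the two vectors is standard Gaussian in the limit. Covariances converge because fourth moments are bounded. By items 3 and 4, the limiting matrix $B=E[\boldsymbol\Psi\boldsymbol\Phi^T]$ has nonnegative entries and column sums $\rho_0$, and $B_{ij}=0$ unless $0\le i-j\le q$. For the limiting pair,
$$\begin{aligned}
\frac{N\tau}q&\overset{(a)}\ge I(\boldsymbol\Phi;\boldsymbol\Psi)\ \ge\ h(\boldsymbol\Phi)-h(\boldsymbol\Phi-B^T\boldsymbol\Psi)\\
&\overset{(b)}\ge-\tfrac12\log\det({\rm Id}-B^TB)\\
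&\overset{(c)}\ge-\tfrac12\sum_{z^{N+q}=1}\log\big(1-|\beta_N(z)|^2\big),
\end{aligned}$$
where $\beta_N$ has degree at most $q$, nonnegative coefficients, and $\beta_N(1)=\rho_0N/(N+q)$.

Step $(a)$ is item 1 with lower semicontinuity, and $(b)$ is the Gaussian bound on entropy. For $(c)$, make $B$ square by adding $q$ zero columns. The function
$$-\log\det({\rm Id}-B^TB)=-\log\det\begin{pmatrix}{\rm Id}&B^T\\B&{\rm Id}\end{pmatrix}$$
is convex in $B$, and is invariant under simultaneous cyclic shifts of the rows and columns of $B$. Averaging over these shifts gives a circulant matrix, and $\beta_N$ is its symbol.

Divide by $N$ and let $N\to\infty$ along a subsequence on which $\beta_N\to\beta$. Then $\beta(1)=\rho_0$, and Lemma 2 gives
$$\frac\tau q\ge F(\beta)\ge\frac{\arcsin^2\rho_0}{2(q+1)}.$$
Letting $q\to\infty$ yields $\tau\ge\tau^*$. This completes the proof of Theorem 2.

## VI. Conclusion

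With private randomness at the encoder and unrestricted decoding delay, the long vector quantizer of [1] is unnecessary at any positive leakage rate. We found exactly which block lengths are optimal, and the asymptotically smallest optimal sliding window for small leakage. The obstacle to shorter windows is the local energy of the source. Below the threshold, optimality is lost, but only by an amount exponentially small in the window length. The value of that exponent remains open, as do the exact window threshold for each fixed $\ell$ and the effect of a delay limit at the decoder.

## Appendix

### A. Proof of Lemma 2

For angles $\theta_1,\dots,\theta_q\in(-\frac\pi2,\frac\pi2)$, start from $(\alpha_0,\beta_0)=(1,0)$ and define
$$\begin{pmatrix}\alpha_k\\\beta_k\end{pmatrix}=\begin{pmatrix}\cos\theta_k&-\sin\theta_k\\\sin\theta_k&\cos\theta_k\end{pmatrix}\begin{pmatrix}\alpha_{k-1}\\z\beta_{k-1}\end{pmatrix}. \tag{5}$$
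The polynomials $\alpha_q,\beta_q$ have degree less than $q$ and satisfy $|\alpha_q|^2+|\beta_q|^2=1$ on the unit circle. Also
$$\alpha_q(0)=\prod_k\cos\theta_k,\qquad\beta_q(1)=\sin\sum_k\theta_k .$$

Conversely, let $\alpha,\beta$ be real polynomials of degree less than $q$, with $|\alpha|^2+|\beta|^2=1$ on the circle and $\alpha(0)>0$. We claim that they arise from (5). This is clear for $q=1$. For $q>1$, the identity on the circle shows that the vector of constant coefficients is orthogonal to the vector of coefficients of $z^{q-1}$. Rotate by $-\theta_q$, where $\theta_q=\arctan(\beta(0)/\alpha(0))$. The first polynomial then has degree less than $q-1$ and a positive constant term, and the second is divisible by $z$. The claim follows by induction.

Given $\beta$ as in the lemma, the Fejér–Riesz theorem supplies such an $\alpha$ with no zeros in the closed unit disc. Jensen's formula gives
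$$F(\beta)=-\log\alpha(0)=-\sum_k\log\cos\theta_k .$$
Since $\sin\sum_k\theta_k=\sin\phi$, we have $|\sum_k\theta_k|\ge\phi$. The two bounds follow because $-\log\cos\theta$ is even, convex and at least $\theta^2/2$.

For attainment, take every $\theta_k$ equal to $\theta=\phi/q$. Expand the product (5) and group the terms by their number $2r+1$ of off-diagonal factors. The coefficient of $z^k$ in $\beta_q$ is
$$\cos^q\theta\sum_{r\ge0}(-1)^r\binom kr\binom{q-1-k}r\tan^{2r+1}\theta .$$
The ratio of the sizes of consecutive terms is at most $\frac14q^2\tan^2\theta\le\frac14\tan^2\phi<1$. So each coefficient is positive, and $|\beta_q|\le\sin\phi<1$ on the circle. Jensen's formula gives $F(\beta_q)\le-\log\alpha_q(0)=-q\log\cos\theta$. ∎

### B. Proof of Lemma 3

Constants below depend only on $s_e$ and $s_d$, and ${\rm KL}$ denotes relative entropy.

**Step 1: three small quantities.** For any encoder, let $\hat{\mathbf V}=E[\mathbf V|\mathbf Y]$ and
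$$\Delta_1=E\,{\rm KL}\big(P_{\mathbf V|\mathbf Y}\,\|\,\mathcal N(\hat{\mathbf V},D^*{\rm Id})\big),\quad\Delta_2=I(\mathbf X;\mathbf Y|\mathbf V,\mathbf Y_e),\quad\Delta_3=mC_s-I(\mathbf X;\mathbf Y|\mathbf Y_e).$$
Direct computation gives $\Delta_1=I(\mathbf V;\mathbf Y)-n(C_s+I_\epsilon)+\frac n2(D(s_d)/D^*-1)$. Degradedness gives $I(\mathbf V;\mathbf Y)=I(\mathbf V;\mathbf Y_e)+mC_s-\Delta_2-\Delta_3$. Hence
$$\Delta_1+\Delta_2+\Delta_3=I(\mathbf V;\mathbf Y_e)-nI_\epsilon+(m-n)C_s+\frac n2\Big(\frac{D(s_d)}{D^*}-1\Big). \tag{6}$$

Let $\Gamma_s$ be the divergence of the output $\mathbf Y_s$ at SNR $s$ from $\mathcal N(0,(1+1/s){\rm Id})$. Then
$$mC(s)-I(\mathbf X;\mathbf Y_s)=\Gamma_s+\frac{m-E|\mathbf X|^2}{2(1+1/s)} .$$
The map $\boldsymbol\xi\mapsto\sqrt u\,\boldsymbol\xi+\sqrt{1-u}\,\mathbf Z$ multiplies divergence from the standard Gaussian by at most $u$. This is the usual consequence of the Gaussian logarithmic Sobolev inequality [22]. Therefore
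$$\Delta_3\ge\Gamma_{s_d}-\Gamma_{s_e}\ge\Big(1-\frac{1+1/s_d}{1+1/s_e}\Big)\Gamma_{s_d}. \tag{7}$$

All three quantities are thus nonnegative. By (6) and the hypothesis, there are negligible numbers $\varepsilon>0$ with the following property. For each member of the sequence, there are encoders with arbitrarily large $n$ such that
$$\Delta_1+\Delta_2+\Delta_3\le\varepsilon n,\qquad I(\mathbf V;\mathbf Y_e)\le n(I_\epsilon+\varepsilon).$$

**Step 2: reduction to one interval.** Cut the source into $n_0=\lfloor n/L\rfloor$ intervals $\mathcal B_j$ of length $L$ and a remainder. Let $\mathcal B_j^+$ be the $M$ channel positions whose inputs may depend on the samples in $\mathcal B_j$. These sets are disjoint for indices $j$ of the same parity.

Hide each interval independently with probability $\eta=\sqrt\varepsilon$. Let $\mathcal O$ consist of the hiding pattern and all samples that are not hidden. Let $S_j$ consist of the part of $\mathcal O$ outside $\mathcal B_j$ and the coordinates of $\mathbf Y$ outside $\mathcal B_j^+$. The restriction on the encoder makes $S_j$ independent of $\mathbf V_{\mathcal B_j}$.

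The reference law in $\Delta_1$ is a product. By the chain rule, the conditional law of the hidden samples given $(\mathcal O,\mathbf Y)$ has mean divergence at most $\Delta_1$ from the corresponding reference. Superadditivity then gives
$$\eta\sum_jE\,{\rm KL}\big(P_{\mathbf V_{\mathcal B_j}|S_j,\mathbf Y_{\mathcal B_j^+}}\,\|\,\mathcal N(\hat{\mathbf V}_{\mathcal B_j},D^*{\rm Id})\big)\le\Delta_1. \tag{8}$$
Next,
$$\begin{aligned}
\frac{s_d-s_e}4\sum_j{\rm mmse}\big(\mathbf X_{\mathcal B_j^+}\big|S_j,\mathbf V_{\mathcal B_j},\mathbf Y_{\mathcal B_j^+}\big)&\overset{(a)}\le\frac{s_d-s_e}2\,{\rm mmse}(\mathbf X|\mathcal O,\mathbf Y)\\
&\overset{(b)}\le I(\mathbf X;\mathbf Y|\mathcal O,\mathbf Y_e)\\
&\overset{(c)}\le\Delta_2+I(\mathbf V;\mathbf Y|\mathcal O)\\
&\overset{(d)}\le\Delta_2+\Delta_1+\frac{\eta n}2\log\frac e{D^*}.
\end{aligned} \tag{9}$$
In $(a)$, each position is counted at most twice, and more conditioning lowers the mmse. Step $(b)$ uses the fact that the derivative of mutual information in the SNR is half the mmse [23], which is nonincreasing. Step $(c)$ is the chain rule with degradedness. For $(d)$, write out the divergence of the hidden samples used for (8), and drop its nonnegative quadratic term.

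Now choose $j$ uniformly and let $S=(j,S_j)$. From here on, $\mathbf V$ denotes the restriction of the source to $\mathcal B_j$, and $\mathbf X,\mathbf Y,\mathbf Y_e$ denote restrictions to $\mathcal B_j^+$. The vector $\mathbf V$ is standard Gaussian and independent of $S$, and the channel noises are independent of $(S,\mathbf V,\mathbf X)$. For large enough $n$ we have the following.

- **(A)** The law of $(S,\mathbf Y,\mathbf V)$ is within negligible total variation of $P_{S,\mathbf Y}\times\mathcal N(f(S,\mathbf Y),D^*{\rm Id})$, for some function $f$.
- **(B)** ${\rm mmse}(\mathbf X|S,\mathbf V,\mathbf Y)$ is negligible.
- **(C)** The law of $\mathbf Y$ is within negligible total variation of $\mathcal N(0,(1+1/s_d){\rm Id})$.
- **(D)** $I(\mathbf V;\mathbf Y_e)\le n(I_\epsilon+\varepsilon)/n_0=LI_\epsilon+o(1)$.

Here (A) follows from (8) and Pinsker's inequality, and (B) from (9). Statement (C) follows from (7), superadditivity over each parity class, convexity and Pinsker's inequality. For (D), the source intervals are independent of each other and of $j$, so the information about them adds up to at most the total leakage.

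**Step 3: the input is affine in the source.** Write $s=s_d$. Given $S$, let $p(\mathbf v,\mathbf y)>0$ be the true density of $(\mathbf V,\mathbf Y)$, and let $\tilde p$ be the density of the comparison law in (A). Then $E|\tilde p/p-1|$ is negligible. So $\log(\tilde p/p)$ is negligible at $(\mathbf V,\mathbf Y)$.

Let $\mathbf e_i$ be a coordinate vector. Shifting the noise by $-\mathbf e_i$ has a likelihood ratio with second moment $e^s$. By the Cauchy–Schwarz inequality, an event of probability $x$ has probability at most $e^{s/2}\sqrt x$ after the shift. So $\log(\tilde p/p)$ is also negligible at $(\mathbf V,\mathbf Y-\mathbf e_i)$. Put
$$\lambda=e^{s(Y_i-X_i)-s/2},\qquad\bar\lambda=E[\lambda|S,\mathbf V,\mathbf Y]=\frac{p(\mathbf V,\mathbf Y-\mathbf e_i)}{p(\mathbf V,\mathbf Y)} .$$
Up to a negligible term, $\log\bar\lambda$ equals $\log\tilde p(\mathbf V,\mathbf Y-\mathbf e_i)-\log\tilde p(\mathbf V,\mathbf Y)$. The terms quadratic in $\mathbf V$ cancel in this difference. It is therefore affine in $\mathbf V$, with coefficients that depend on $(S,\mathbf Y)$.

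Let $X_i'$ be a conditionally independent copy of $X_i$ given $(S,\mathbf V,\mathbf Y)$, and define $\lambda'$ from it. Then
$$E|\lambda-\bar\lambda|\le E|\lambda-\lambda'|\le sE\big[|X_i-X_i'|(\lambda+\lambda')\big].$$
The variable $\lambda$ has a fixed lognormal law, so (B) makes this negligible. Hence $\log(\bar\lambda/\lambda)$ is negligible too. Now $X_i=Y_i-\frac12-\frac1s\log\lambda$, and all bounds are uniform in $i$. A union bound gives functions $\boldsymbol\mu,A$ and a negligible $\zeta>0$ such that
$$\Pr\big[|\mathbf X-\boldsymbol\mu(S,\mathbf Y)-A(S,\mathbf Y)\mathbf V|>\zeta\big]\le\zeta. \tag{10}$$

**Step 4: the coefficients need not depend on $\mathbf Y$.** Write $\zeta=e^{-t^2M}$, so that $t\to\infty$. When $|\mathbf X|^2\le tM$ and $t\ge1$, the density of $\mathbf Y$ given $(S,\mathbf V,\mathbf X)$ is at least $e^{-c'tM}$ throughout $[0,1]^M$. By (10), some fixed $\mathbf y$ in this cube satisfies
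$$\Pr\big[|\mathbf X-\boldsymbol\mu(S,\mathbf y)-A(S,\mathbf y)\mathbf V|>\zeta,\ |\mathbf X|^2\le tM\big]\le e^{(c't-t^2)M}.$$
The right side is negligible. So is $\Pr[|\mathbf X|^2>tM]$, by (C) and Gaussian tail bounds for $\mathbf Y$ and the noise. With this $\mathbf y$ fixed, $\boldsymbol\mu$ and $A$ are functions of $S$ alone, and
$$\mathbf X-\boldsymbol\mu-A\mathbf V\ \text{ is negligible.} \tag{11}$$

**Step 5: the matrix is a banded isometry, up to scale.** For a window encoder, take local indices $i,k$ with $i-k\notin[0,\ell)$. Then $V_k$ is jointly independent of $S$, $X_i$ and the other coordinates of $\mathbf V$. Given these, coordinate $i$ of (11) is Gaussian with standard deviation $|A_{ik}|$. Its size exceeds $|A_{ik}|/2$ with conditional probability at least $\frac12$. Hence all such entries are uniformly negligible, and setting them to zero preserves (11).

Consider the model in which $\mathbf X$ is replaced by $\boldsymbol\mu+A\mathbf V$. By (11) and the Gaussian channel noise, this changes the law of $(S,\mathbf V,\mathbf Y)$ by a negligible total variation. So (A) holds in the new model. There, the law of $\mathbf V$ given $(S,\mathbf Y)$ is Gaussian with covariance $({\rm Id}+sA^TA)^{-1}$.

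Two scalar Gaussian laws with variance ratio $u$ are at total variation distance at least a constant times $\min\{1,|u-1|\}$, whatever their means [24]. Project on the eigenvector of $A^TA$ whose eigenvalue is farthest from $a$, and recall that $1/D^*=1+sa$. It follows that $\|A^TA-a\,{\rm Id}\|$ is negligible. On the exceptional set of $S$, replace $A$ by $\sqrt a$ times the first $L$ columns of the identity. The bound then holds surely, and (11) and the band structure are preserved.

**Step 6: the eavesdropper's output.** By (C) and degradedness, $\mathbf Y_e/\sqrt{1+1/s_e}$ is within negligible total variation of a standard Gaussian. Pass it through the kernel of a maximal coupling. This gives an exactly standard Gaussian $\mathbf G$ that differs from it with negligible probability. Item 1 follows from (D) by data processing. Dividing $\boldsymbol\mu$ and $A$ by $\sqrt{1+1/s_e}$ gives items 2 and 3, with $\mathbf Z$ the eavesdropper's normalized noise.

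For item 4, let $\boldsymbol\xi=A\mathbf V+\mathbf Z/\sqrt{1+s_e}$. Given $S$, its coordinates are centered Gaussians of bounded variance. The set of $S$ on which $\Pr[|\mathbf G-\boldsymbol\mu-\boldsymbol\xi|>1\mid S]>\frac12$ has negligible probability, and we set $\boldsymbol\mu=0$ there. Elsewhere
$$\mu_i^8\le2E\big[(1+|G_i|+|\xi_i|)^8\,\big|\,S\big].$$
Thus $\tilde G_i=\mu_i+\xi_i$ has a bounded eighth moment. By item 2 and the Cauchy–Schwarz inequality, $E[(V_j^2-1)(G_i^2-\tilde G_i^2)]$ is negligible, uniformly in $i,j$. Conditioning on $S$ gives $E[(V_j^2-1)\tilde G_i^2]=2E[A_{ij}^2]$, which proves item 4. ∎
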